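# Optimal Error Bounds for the Sparse Knowledge Gradient Posterior under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior mean of the sparse knowledge gradient algorithm of Li, Liu and Powell (2015), for a linear belief with $p$ groups of at most $\bar d$ features, $s$ of them active. Their main theorem gives a squared error of order $s\bar d^2\log p/n$. It covers the groups that are never dropped, and needs a warm start that is a constant fraction of the $n$ measurements. We bound the error of the whole vector, for every sampling policy and all $n$ simultaneously. We use a data-driven regularization parameter and a change of features that retains the $\ell_{1,\infty}$ penalty. On well-conditioned designs the bound has order $\{s\bar d+s\log(ep/s)+\log(1/\delta)+\log\log n\}/n$ with probability $1-\delta$, apart from a term due to the prior. We prove a matching lower bound. If only $\nu$ measurements explore and the others lie near an adaptively chosen subspace of small dimension, our Lasso bound scales as $1/\nu$, where the known bounds for adaptive data scale as $n/\nu^2$. The posterior inherits this gain. For sparse additive beliefs, the rate $n^{-2/3}\log p$ improves to $n^{-4/5}+n^{-1}\log p$.

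## 1 Introduction

In ranking and selection, an experimenter spends a limited budget of noisy measurements to find the best of many alternatives. A linear belief describes the value of an alternative $x\in\mathbb R^m$ as $x^T\vartheta$, so that each measurement is informative about all alternatives. Often $m$ is large and only a few groups of features matter. Sparse additive models are an example, with one group of spline coefficients for each variable.

Li, Liu and Powell (2015) designed a knowledge gradient (KG) policy for this setting. After each measurement it solves an $\ell_{1,\infty}$ group Lasso and merges the solution into a Gaussian belief with mean $\vartheta^n$. With $s^*$ active groups and noise level $\sigma$, their main theorem states that

$$\|\vartheta^n_{\bar{\mathcal S}}-\vartheta_{\bar{\mathcal S}}\|^2\lesssim \frac{\sigma^2s^*\bar d^{\,2}\log p}{n}\tag{1}$$

with probability tending to one. Here $\bar{\mathcal S}$ is the set of groups selected by every Lasso solution so far, which may be empty. The theorem needs a warm start of $N'$ measurements, applies only while $n\le cN'$, and treats the design as deterministic.

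The restriction on $n$ reflects a real difficulty. A policy that searches for the best alternative tends to measure similar alternatives again and again. The Gram matrix then grows linearly in a few directions and slowly in the rest. The usual regularization parameter follows the fast directions, and it erases the signal in the slow ones.

In this paper we strengthen (1) in three ways.

1. **Scope.** Theorem 1 bounds the error of the entire coefficient vector. It holds under any adaptive policy and at all times.
2. **Rate.** With the original penalty and covariance formula, $\bar d^{\,2}\log p$ becomes $\bar d(\bar d+\log p)$. After the features of each group are doubled by a fixed linear map, the rate is optimal in $s^*$, $\bar d$, $p$, $\delta$ and $n$ together (Theorem 2).
3. **Unbalanced sampling.** We compute the regularization parameter after removing the fast directions. When these are few, $n$ in the rate is replaced by the average amount of exploration, which may be far below $\sqrt n$.

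The main tool is a self-normalized martingale inequality (Lemma 1), which to our knowledge is new.

Section 2 discusses related work and Section 3 fixes the model. Section 4 describes the algorithm, Section 5 states the bounds, and Section 6 concludes. All proofs are in Appendix B.

## 2 Literature

Frazier et al. (2008) developed the KG policy, and Negoescu et al. (2011) extended it to linear beliefs. Li et al. (2015) introduced sparse beliefs, and Li et al. (2016) gave a version of (1) for the ordinary Lasso.

For fixed designs the theory is mature. Lounici et al. (2011) gave upper and lower bounds under group sparsity, and Negahban et al. (2012) treated the $\ell_{1,\infty}$ penalty. Bellec et al. (2018) showed that the Lasso attains $s\log(ep/s)/n$, with additive dependence on $\log(1/\delta)$ in prediction loss. Dalalyan et al. (2017, Theorem 3) showed that the regularization parameter can be reduced by projecting out a given set of columns. These two results are the fixed-design ancestors of Lemma 1. Their proofs condition on the design, which is not possible when the design depends on past noise. For sparse additive models, minimax rates are due to Raskutti et al. (2012) and Yang and Tokdar (2015).

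For adaptive designs, Lasso bounds appear in Bastani and Bayati (2020), Oh et al. (2021) and Deshpande et al. (2023). The closest result to ours is the time-uniform group Lasso bound of Kassraie et al. (2023, Theorem 3). These analyses place the regularization parameter above the largest block of the score vector. For normalized features and $s^*$ active groups, that method gives a squared error of order

$$\sigma^2s^*\{\bar d+\log(p/\delta)\}\,\frac{n}{\kappa_n^2},\tag{2}$$

up to iterated logarithms. Here $\kappa_n$ is a restricted eigenvalue of the unnormalized Gram matrix, so (2) is useful only if $\kappa_n\gg\sqrt n$. In fixed dimension, excitation faster than $\log n$ suffices for least squares (Lai and Wei, 1982) and for its thresholded version (Wang and Zhu, 2024). Those results need an invertible Gram matrix.

Our proof uses the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Sparse mixtures were used in online regression by Gerchinovitz (2013) and turned into confidence sets by Abbasi-Yadkori et al. (2012), though not for the Lasso. Our change of measure is a Poisson form of Maurey's sampling argument, which Gerchinovitz and Yu (2014) applied to online regression. The change of features rests on Kashin's theorem (Kashin, 1977; Lyubarskii and Vershynin, 2010).

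## 3 Notation and Preliminaries

The $m$ features are split into $p\ge2$ groups of sizes $d_j\le\bar d$. Subscripts on vectors and matrices refer to groups. Thus $u_j$ is a block of $u$, $R_j$ is a diagonal block of $R$, $R_J$ is the principal submatrix on a set $J$ of groups, and $R_{*J}$ holds the corresponding columns. We write $\|u\|$ for the Euclidean norm, $\|u\|_{1,2}=\sum_j\|u_j\|$ and $\|u\|_R^2=u^TRu$. Extreme eigenvalues are $\Lambda_{\min}$ and $\Lambda_{\max}$. Appendix A lists the main symbols.

### 3.1 The Measurement Model

At time $t\ge1$ a policy chooses an $\mathcal F^{t-1}$-measurable alternative $x^t$ and observes the $\mathcal F^t$-measurable response

$$y^t=(x^t)^T\vartheta+\epsilon^t .$$

The truth $\vartheta$ is supported on a set $\mathcal S^*$ of $s^*\ge1$ groups. Put

$$R^n=\sum_{t\le n}x^t(x^t)^T,\qquad Z^n=\sum_{t\le n}x^t\epsilon^t,\qquad L_n=\max_j\Lambda_{\max}(R^n_j).$$

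### 3.2 The Warm Start Hypotheses

The design hypotheses behind (1), which we call (W), are these:

- $\|x^t\|^2\le B$ for all $t$, $L_{N'}\le N'$, and $N'\le n\le cN'$;
- the eigenvalues of $R^{N'}_{\mathcal S}/N'$ lie in $[c_*,c^*]$ whenever $|\mathcal S|\le C_3s^*$, where $C_3>4B/c_*$ is an explicit constant.

They are stronger than they look. Each diagonal entry of $R^{N'}$ is at least $c_*N'$, and the trace is at most $BN'$. Hence $B\ge mc_*$ and $C_3>p$, so

$$c_*N'I\preceq R^{N'}\preceq c^*N'I .\tag{3}$$

In particular (W) forces $N'\ge m$. The other conclusion of that theorem, $|\bar{\mathcal S}|\le C_3s^*$, is then automatic.

## 4 Knowledge Gradient with a Deflated $\ell_{1,\infty}$ Group Lasso

Fix a confidence parameter $\delta\in(0,1)$, a scale $a_0>0$ and an integer $1\le s<p$. The integer $s$ is a guess of the sparsity and need not be correct. Let

$$\bar s=\max(s,s^*),\qquad H=\bar d+\log(ep/s).$$

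### 4.1 Group Lasso in a Frame

We call matrices $U_j\in\mathbb R^{d_j\times K_j}$ *frames with distortion* $\rho\ge1$ if each set $U_j[-1,1]^{K_j}$ lies between the centered Euclidean balls of radii $1/\rho$ and $1$. With $U=\mathrm{diag}(U_1,\dots,U_p)$, let

$$\hat w^n\in\arg\min_w\ \frac12\sum_{t\le n}\big(y^t-(U^Tx^t)^Tw\big)^2+\lambda^n\sum_j\|w_j\|_\infty,\qquad \hat\vartheta^n=U\hat w^n.\tag{4}$$

This is an $\ell_{1,\infty}$ group Lasso in the features $U^Tx^t$, the type of problem studied by Chen and Hero (2012). Any minimizer may be used. Two choices of frame matter.

- **Identity frames.** For $U_j=\bar d^{-1/2}I$ we have $\rho=\sqrt{\bar d}$. Then (4) is the estimator of Li et al. (2015) with parameter $\rho\lambda^n$.
- **Kashin frames.** Kashin (1977) proved that there is an absolute constant $\rho_0$ such that, for every $d$, some $2d\times d$ matrix $V$ with orthonormal columns satisfies $\|Vv\|_1\ge\sqrt{2d}\,\|v\|/\rho_0$ for all $v$. Take $d=d_j$ and $U_j=V^T/\sqrt{2d}$. The support function of $U_j[-1,1]^{2d}$ is $\|Vv\|_1/\sqrt{2d}\in[\|v\|/\rho_0,\|v\|]$, so $\rho=\rho_0$.

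### 4.2 Choice of the Regularization Parameter

For $R\succeq0$, a set $J$ of groups and $A>0$, define the deflated matrix

$$R[J,A]=R-R_{*J}(R_J+AI)^{-1}R_{*J}^T,$$

with $R[\emptyset,A]=R$. Completing the square gives

$$w^TR[J,A]\,w=\min\big\{\|w+g\|_R^2+A\|g\|^2:\ g\text{ supported on }J\big\}.\tag{5}$$

*Greedy deflation at level $A$* starts from $J=\emptyset$. While some group $j$ has $\Lambda_{\max}(R^n[J,A]_j)>A$, it adds the first such group to $J$. Taking $g=-w$ in (5) shows that no group is added twice.

Let $A_n$ be the smallest level in $\{a_0,2a_0,4a_0,\dots\}$ at which the procedure ends with at most $s$ groups, and let $J_n$ be that set. Testing one level takes at most $s$ block Cholesky steps. Define

$$\Gamma_n=\log\det\Big(I+\frac{R^n_{J_n}}{A_n}\Big),\qquad \ell_n=\log\frac1\delta+2\log\log_2\frac{4A_n}{a_0},$$

$$h_n=H+\frac{\Gamma_n+\ell_n}{s},\qquad \lambda^n=4\sigma\sqrt{A_nh_n}.$$

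### 4.3 Bayesian Update

Let $\mathcal S=\mathcal S^n$ be the group support of $\hat\vartheta^n$, and let $\Pi^n$ be the coordinate projection onto it. Li et al. (2015) treat $\hat\vartheta^n_{\mathcal S}$ as a Gaussian observation of the coefficients in $\mathcal S$. Its precision is

$$R^n_{\mathcal S}\big(\sigma^2R^n_{\mathcal S}+(\rho\lambda^n)^2C^n\big)^{-1}R^n_{\mathcal S},\tag{6}$$

where $C^n$ is a simulated covariance matrix with spectrum in $[C_{\min},C_{\max}]\subset(0,\infty)$. Any such matrix will do here. We clip the eigenvalues of (6) to $[\omega A_n,\gamma\omega A_n]$, for constants $\omega>0$ and $\gamma\ge1$, and pad with zeros to get an $m\times m$ matrix $W^n$.

Bayes' rule updates the mean $\vartheta^n$ and the precision $P^n$ by

$$P^n=P^{n-1}+W^n,\qquad P^n\vartheta^n=P^{n-1}\vartheta^{n-1}+W^n\hat\vartheta^n.\tag{7}$$

Li et al. write the update only for the marginal law on $\mathcal S$. Equation (7) is the joint update with that marginal.

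In place of the unanimous vote that defines $\bar{\mathcal S}$, we use a weighted majority, in the spirit of Barbieri and Berger (2004):

$$\tilde{\mathcal S}^n=\Big\{j:\ \sum_{t=N'}^nA_t\mathbf 1\{j\in\mathcal S^t\}\ge\frac12\sum_{t=N'}^nA_t\Big\}.$$

The reported estimate $\tilde\vartheta^n$ equals $\vartheta^n$ on $\tilde{\mathcal S}^n$ and zero elsewhere. Since $\bar{\mathcal S}\subseteq\tilde{\mathcal S}^n$, the left side of (1) is at most $\|\tilde\vartheta^n-\vartheta\|^2$.

> **Algorithm 1: Sparse knowledge gradient with deflation**
>
> **Input:** a prior $(\vartheta^{N'-1},P^{N'-1})$ with $P^{N'-1}\succ0$; frames $U_j$; $s,\delta,a_0,\omega,\gamma$; and $N'-1$ measurements collected by any rule.
>
> For $n=N',N'+1,\dots$:
> 1. Choose $x^n$ by the KG rule, or by any other rule, and observe $y^n$.
> 2. Compute $A_n$, $J_n$ and $\lambda^n$.
> 3. Solve (4).
> 4. Update by (7) and report $\tilde\vartheta^n$.

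The Beta-Bernoulli counts of the original algorithm affect only step 1, so they play no part in the analysis.

## 5 Theoretical Results

We first bound the score vector, then the Lasso estimate, and then the posterior mean. A lower bound and the additive model follow.

### 5.1 Bayesian Posterior Mean Estimation Error Bound

We measure the information in the design by the restricted eigenvalue

$$\kappa_n=\min\big\{\|u\|_{R^n}^2:\ \|u\|=1,\ \|u\|_{1,2}\le8\rho\sqrt{\bar s}\big\}.$$

The cone is a group version of the one in Bellec et al. (2018). The algorithm does not need to know $\kappa_n$.

**Assumption 1.** For all $t$ and all real $\theta$, $\ \mathbb E[e^{\theta\epsilon^t}\mid\mathcal F^{t-1}]\le e^{\theta^2\sigma^2/2}$.

**Assumption 2.** At each update, $\ \omega A_t\Pi^t\preceq W^t\preceq\gamma\omega A_t\Pi^t$.

Clipping enforces Assumption 2. The next assumption is a property of the realized design. It is used only to simplify the general bound.

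**Assumption 3** (spiked Riesz condition at time $n$, with level $\nu$ and ratio $\chi\ge1$). We have $\kappa_n\ge\nu\ge a_0/\chi$ and $R^n\preceq R'+F$. Here $R',F\succeq0$, the rank of $F$ is at most $k$, and

$$\max_j\Lambda_{\max}(R'_j)\le\chi\nu,\qquad 3k\log\Big(1+\frac{L_n}{\chi\nu}\Big)\le s .$$

The decomposition may depend on all the data and is unknown to the algorithm. For $k=0$ the assumption is a restricted eigenvalue condition together with block normalization. Greedy deflation finds the level $\nu$ up to a constant factor.

**Proposition 1.**

1. *For every design, $\kappa_n\le A_n\le\max(a_0,2L_n)$ and $\Gamma_n\le s\bar dL_n/A_n$.*
2. *Under Assumption 3, $A_n\le16\chi\nu$ and $\Gamma_n\le4\chi s\bar d$.*

The following sufficient condition involves only small sets of groups, so it does not require $R^n$ to be invertible.

**Proposition 2.** *Suppose that some $N_n\ge a_0$ of the first $n$ measurements have a Gram matrix $Q$ with*

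$$\max_j\Lambda_{\max}(Q_j)\le N_n,\qquad \Lambda_{\min}(Q_{\mathcal S})\ge c_*N_n\ \text{ for all }|\mathcal S|\le r:=\lceil128\rho^2\bar s/c_*\rceil .$$

*Suppose the others can be written as $x^t=z^t+e^t$, where the $z^t$ lie in one subspace of dimension $k$ and every diagonal block of $\sum_te^t(e^t)^T$ has operator norm at most $bN_n$. If $3k\log(1+L_n/N_n)\le s$, then Assumption 3 holds with $\nu=c_*N_n/2$ and $\chi=(2+4b)/c_*$.*

For example, let $L_n=O(n)$ and let a fixed fraction of the measurements explore in this sense. Then $\nu\asymp n$, whatever the KG rule does with the rest. If the rest stay near a subspace of small dimension, the exploring fraction can be very small.

The next lemma is the only probabilistic step in the upper bounds.

**Lemma 1.** *Under Assumption 1, with probability at least $1-\delta$, for all $n\ge1$ and all $u\in\mathbb R^m$,*

$$u^TZ^n\le2\sigma\sqrt{A_nH}\,\|u\|_{1,2}+\sigma\sqrt{2sh_n}\,\|u\|_{R^n}.$$

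**Lemma 2.** *On the event of Lemma 1, for every $n$ with $\kappa_n>0$,*

$$\|\hat\vartheta^n-\vartheta\|^2\le144\,\rho^2\sigma^2\,\bar s\,h_n\frac{A_n}{\kappa_n^2}.$$

*This remains true if each $y^t$ carries a further error $\varsigma^t$ with $\sum_{t\le n}(\varsigma^t)^2\le4\sigma^2sH$.*

Let $\Delta=\|\vartheta^{N'-1}-\vartheta\|^2_{P^{N'-1}}$ be the error of the prior in its own metric, and let $T=n-N'+1$ be the number of updates.

**Theorem 1.** *Under Assumptions 1 and 2, and for any policy, the following hold with probability at least $1-\delta$ for all $n\ge N'$ simultaneously. Sums and maxima run over $N'\le t\le n$.*

1. *For every design, with the convention $1/0=\infty$,*

$$\|\tilde\vartheta^n-\vartheta\|^2\le\frac{288\,\gamma\rho^2\sigma^2\bar s\sum_th_t(A_t/\kappa_t)^2+2\Delta/\omega}{\sum_tA_t}.$$

2. *Suppose Assumption 3 holds at each of these times, with levels $\nu_t$ and a common ratio $\chi$. Put $\bar\nu=T^{-1}\sum_t\nu_t$ and $\ell=\log(1/\delta)+2\log\log_2(64\chi\max_t\nu_t/a_0)$. Then, for an absolute constant $C_1$,*

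$$\|\tilde\vartheta^n-\vartheta\|^2\le C_1\gamma\chi^3\,\frac{\rho^2\sigma^2\bar s}{\bar\nu}\Big(\bar d+\log\frac{ep}s+\frac\ell s\Big)+\frac{2\Delta}{\omega T\bar\nu}.$$

Take Kashin frames, $s=s^*$ and $a_0=N'$. Suppose $\nu_t\asymp t$, with $\gamma$ and $\chi$ bounded. The first term in part 2 then has order

$$\frac{\sigma^2}{n}\Big\{s^*\bar d+s^*\log\frac{ep}{s^*}+\log\frac1\delta+\log\log_2\frac{4n}{N'}\Big\}.\tag{8}$$

The prior term carries an extra factor $1/T$, and it tends to zero as the prior becomes flat. If $s^*$ is unknown, the choice $s=1$ is still covered by the theorem. It gives the following direct comparison with (1).

**Corollary 1.** *Assume (W) and Assumption 1. Run Algorithm 1 with $s=1$, $\delta=1/p$ and $a_0=N'$, using (6) without clipping. With probability at least $1-1/p$,*

$$\|\tilde\vartheta^n-\vartheta\|^2\le C_2\,\frac{\rho^2\sigma^2(\bar d+\log p)}{n}\Big(s^*+\frac\Delta T\Big),$$

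*where $C_2$ depends only on $c,c_*,c^*,B,C_{\min},C_{\max}$.*

With identity frames this is the original procedure, with a regularization parameter that is $O(\bar d\sqrt{n\log p})$ as (1) requires. The constant in (1) depends on the same quantities and also absorbs a prior term.

**Remark 1.** By Proposition 1, $A_nh_n\le\max(a_0,2L_n)(2H+\ell_n/s)$. So Lemma 2 with Kashin frames always gives a bound of the form (2). It can be much smaller, and the gain is not only in the analysis.

Let $\bar d=1$. Measure the rows of a Hadamard matrix equally often, $\nu$ times in total, and spend the other measurements on the all-ones vector $\mathbf 1$. Then $R^n=\nu I+(n-\nu)\mathbf 1\mathbf 1^T$. For $\vartheta=(1,-1,0,\dots,0)^T$ we have $\sum_tx^ty^t=\nu\vartheta+Z^n$. The usual parameter $\lambda\asymp\sigma\sqrt{n\log p}$ is chosen so that $\lambda\ge2\|Z^n\|_\infty$. On that event the Lasso is exactly zero whenever $\nu\le\lambda/2$.

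In contrast, Assumption 3 holds with $k=\chi=a_0=1$ and $s=\lceil3\log(1+n)\rceil$, provided $s<p$. Lemma 2 gives a squared error of order $\sigma^2\{\log n\log p+\log(1/\delta)\}/\nu$.

### 5.2 Minimax Lower Bound

Every term of (8) is necessary, even if the policy and the estimator are designed together. The proof adapts classical arguments to arbitrary policies. See Lounici et al. (2011) for fixed designs and Farrell (1964) for the iterated logarithm.

**Theorem 2.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, let all groups have size $d$, and let $p\ge16s$ and $\delta\le1/8$. Take any policy with $L_t\le t$ almost surely for $N'\le t\le n$, and any estimators $\check\vartheta^t$ based on the first $t$ measurements. Suppose that, for every $\vartheta$ with at most $s$ active groups,*

$$\mathbb P_\vartheta\big(\|\check\vartheta^t-\vartheta\|^2\le\psi/t\ \text{ for all }N'\le t\le n\big)\ge1-\delta .$$

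*Then, for an absolute constant $c_0>0$,*

$$\psi\ge c_0\sigma^2\Big\{sd+s\log\frac{ep}s+\log\frac1\delta+\log\log_2\frac{4n}{N'}\Big\}.$$

### 5.3 Functional Estimation Error Bound

Now let alternative $z\in[0,1]^p$ have value $\sum_jf_j(z_j)$, where $\int_0^1f_j=0$ and at most $s$ components are nonzero.

**Assumption 4.** Write $q=\beta+\alpha$, with $\beta\ge0$ an integer and $\alpha\in(0,1]$. Each $f_j$ satisfies $|f_j^{(\beta)}(z)-f_j^{(\beta)}(z')|\le L_*|z-z'|^\alpha$.

For the features of group $j$, take an $L^2[0,1]$-orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$ of the mean-zero splines of a fixed order $l>q$ on equally spaced knots. The Jackson theorem for splines (de Boor, 1978, Chapter XII), followed by centering, gives coefficients $\vartheta_j$ with

$$\|f_j-\phi^T\vartheta_j\|_\infty\le C_ad^{-q}.\tag{9}$$

Here $C_a$ depends only on $q,l,L_*$, and $\vartheta_j=0$ if $f_j=0$. For a budget $N$, let $d\ge l$ be the smallest integer with $d^{2q+1}\ge C_a^2sN/(4\sigma^2)$. Put $f_j^N=\phi^T\tilde\vartheta^N_j$.

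**Theorem 3.** *Use Kashin frames, and let Assumptions 1, 2 and 4 hold. With probability at least $1-\delta$, if Assumption 3 holds with $\nu_t=c_1t$ and ratio $\chi$ for $N'\le t\le N$, then*

$$\sum_{j=1}^p\|f_j^N-f_j\|_{L^2}^2\le\frac{C_4}{N}\Big\{s(sN)^{1/(2q+1)}+s\log\frac{ep}s+\ell+\frac{\Delta}{\omega T}\Big\}.$$

*Here $\ell$ and $T$ are as in Theorem 1 with $n=N$, and $C_4$ depends only on $q,l,L_*,\sigma,c_1,\gamma,\chi$.*

**Remark 2.** For $q=2$ and bounded sparsity, Li et al. (2015, Theorem 2) obtain $N^{-2/3}\log p$ on $\bar{\mathcal S}$. They regard the gap to the minimax rate as the price of the $\ell_{1,\infty}$ penalty. In that regime the first two terms above give $N^{-4/5}+N^{-1}\log p$, the minimax order for passive designs (Yang and Tokdar, 2015). The gap therefore closes when the same penalty is applied to twice as many features.

## 6 Conclusion

With a change of features and a deflated regularization parameter, the sparse KG posterior estimates the whole coefficient vector at the optimal rate on well-conditioned adaptive designs, uniformly in time. It remains accurate when nearly all measurements fall near a subspace of small dimension.

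Some questions remain open. We have not shown that the KG rule alone makes $\kappa_n$ grow, and the bounds are informative only when it does. When many directions are oversampled, the factor $A_n/\kappa_n$ in Theorem 1 can be large. Finally, we do not claim that Theorem 3 is sharp for growing $s$.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $s^*,\ s,\ \bar s$ | true sparsity, its guess, and their maximum |
| $R^n,\ Z^n$ | Gram matrix and score vector |
| $L_n,\ \kappa_n$ | largest block norm and restricted eigenvalue of $R^n$ |
| $\rho$ | distortion of the frames |
| $A_n,\ J_n,\ \Gamma_n$ | level, set and log-determinant of the deflation |
| $H,\ h_n$ | $\bar d+\log(ep/s)$ and $H+(\Gamma_n+\ell_n)/s$ |
| $\hat\vartheta^n,\ \vartheta^n,\ \tilde\vartheta^n$ | Lasso estimate, posterior mean, reported estimate |
| $W^n,\ P^n$ | precision of the Lasso estimate and of the posterior |
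| $\nu,\ \chi,\ k$ | level, ratio and rank in Assumption 3 |

## Appendix B. Proofs

We omit the time index when it is fixed.

### B.1 Proof of Proposition 1

*Part 1.* At any level $A\ge L_n$ the procedure ends with $J=\emptyset$. Hence $A_n\le\max(a_0,2L_n)$. Also $\Gamma_n\le\mathrm{tr}(R_{J_n})/A_n\le s\bar dL_n/A_n$.

Since $s<p$, there is a unit vector $e$ supported on one group outside $J_n$. For $g$ supported on $J_n$, the vector $e+g$ has norm at least one and at most $s+1$ active groups. It therefore lies in the cone that defines $\kappa_n$, and $\|e+g\|_R^2\ge\kappa_n$. The stopping rule and (5) give

$$A_n\ge e^TR[J_n,A_n]e\ge\kappa_n .$$

*Part 2.* Put $a=\chi\nu$ and $L=L_n$. Let $E$ have $K$ orthonormal columns, each supported on a single group. We claim that, for every $A>0$,

$$\log\det(I+E^TRE/A)\le k\log(1+8L/A)+K(1/8+a/A).\tag{10}$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $E^TRE$, padded with zeros. By Weyl's inequality, $\mu_{k+i}$ is at most the $i$th eigenvalue of $E^TR'E$. Hence

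$$\sum_{i>k}\log(1+\mu_i/A)\le\mathrm{tr}(E^TR'E)/A\le Ka/A .$$

If $k\ge1$, the first $k$ eigenvalues sum to at most $KL$. Concavity and $1+xy\le(1+x)(1+y)$ give

$$\sum_{i\le k}\log\Big(1+\frac{\mu_i}A\Big)\le k\log\Big(1+\frac{8L}A\cdot\frac K{8k}\Big)\le k\log\Big(1+\frac{8L}A\Big)+\frac K8 .$$

This proves (10).

Run greedy deflation at a level $A\ge8a$, and suppose it adds $K$ groups. Let $J^{(i)}$ be the set just before the $i$th addition. The group then added supports a unit vector $e^{(i)}$ with $(e^{(i)})^TR[J^{(i)},A]e^{(i)}>A$. These vectors lie in distinct groups, and we take them as the columns of $E$. The $i$th Cholesky pivot of $AI+E^TRE$ is

$$\min_{g\in\mathrm{span}(e^{(1)},\dots,e^{(i-1)})}\big\{A+A\|g\|^2+\|e^{(i)}+g\|_R^2\big\},$$

which exceeds $2A$ by (5). Thus $\det(I+E^TRE/A)\ge2^K$, and (10) yields

$$K\log2\le k\log(1+L/a)+K/4 .$$

Since $\log2-1/4>1/3$, we get $K\le3k\log(1+L/a)\le s$. As $a_0\le a$, the grid has a point in $[8a,16a]$. Therefore $A_n\le16a$.

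Finally, apply (10) to the coordinate vectors of $J_n$, with $A=A_n\ge\nu$ and $K\le s\bar d$. Using $\log(1+8\chi x)\le8\chi\log(1+x)$,

$$\Gamma_n\le8\chi k\log(1+L/a)+s\bar d(1/8+\chi)\le(8/3+1/8+1)\chi s\bar d\le4\chi s\bar d .\qquad\blacksquare$$

### B.2 Proof of Proposition 2

We use Maurey's argument, as in the transfer principle of Oliveira (2016). Fix $u\ne0$. Draw a group $j$ with probability $\|u_j\|/\|u\|_{1,2}$, and form the vector equal to $\|u\|_{1,2}\,u_j/\|u_j\|$ on that group and zero elsewhere. Let $v$ be the average of $r$ independent copies.

Then $\mathbb Ev=u$, and $v$ has at most $r$ active groups. Therefore

$$c_*N_n\|u\|^2\le c_*N_n\mathbb E\|v\|^2\le\mathbb E\|v\|_Q^2\le\|u\|_Q^2+N_n\|u\|_{1,2}^2/r .$$

On the cone, the last term is at most $c_*N_n\|u\|^2/2$. Since $R^n\succeq Q$, we get $\kappa_n\ge c_*N_n/2$.

For the decomposition, take $R'=Q+2\sum_te^t(e^t)^T$ and $F=2\sum_tz^t(z^t)^T$. Then $R^n\preceq R'+F$, and the diagonal blocks of $R'$ have norm at most $(1+2b)N_n=\chi\nu$. The remaining requirements follow from $\chi\nu\ge N_n\ge a_0$ and $c_*\le1$. $\blacksquare$

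### B.3 Proof of Lemma 1

By rescaling the noise we may take $\sigma=1$. Put $\Phi_n(z)=z^TZ^n-\frac12\|z\|_{R^n}^2$. For each fixed $z$, Assumption 1 and the predictability of $x^t$ make $e^{\Phi_n(z)}$ a supermartingale that starts at one.

*Step 1: the mixtures.* Fix a level $A=2^ia_0$ and a set $J$ with $|J|\le s$. Let $\pi=s/(p+s)$. Define a law $\mathsf P$, independently over groups, as follows:

- draw $M_j$ with $\mathsf P(M_j=r)=(1-\pi)\pi^r$ for $r\ge0$;
- draw $M_j$ independent $\mathcal N(0,A^{-1}I_{d_j})$ vectors, and let $v_j$ be their sum.

Independently, let $g$ be $\mathcal N(0,A^{-1}I)$ on the groups in $J$ and zero elsewhere. By Tonelli's theorem,

$$\mathcal E_n=\mathbb E_{\mathsf P}\,\mathbb E_g\,e^{\Phi_n(v+g)}$$

is a nonnegative supermartingale with $\mathcal E_0=1$.

There are at most $(ep/s)^s$ sets $J$, and $\sum_{i\ge0}(i+2)^{-2}<1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,

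$$\log\mathcal E_n\le s\log(ep/s)+\log(1/\delta)+2\log(i+2)\quad\text{for all }n,\ i,\ J.\tag{11}$$

The rest of the proof is deterministic on this event. Fix $n$ and $u$, and take $A=A_n$ and $J=J_n$. The right side of (11) is then $s\log(ep/s)+\ell_n$.

*Step 2: integrating out $g$ deflates the Gram matrix.* Write $w=v-u$ and $\xi=Z-Ru$. Then

$$\Phi(v+g)=\Phi(u)+\xi^T(w+g)-\tfrac12\|w+g\|_R^2 .$$

Completing the square as in (5),

$$\mathbb E_g\,e^{-\|w+g\|_R^2/2}=\exp\big(-\tfrac12\Gamma_n-\tfrac12w^TR[J,A]w\big).$$

The law of $g$ tilted by $e^{-\|w+g\|_R^2/2}$ is Gaussian. Its mean $Dw$ equals $-(R_J+AI)^{-1}R_{*J}^Tw$ on $J$ and zero elsewhere, so it is linear in $w$. Jensen's inequality under the tilted law gives

$$\log\mathbb E_g\,e^{\Phi(v+g)}\ge\Psi(v):=\Phi(u)-\tfrac12\Gamma_n-\tfrac12w^TR[J,A]w+\xi^T(I+D)w .$$

*Step 3: a change of measure centered at $u$.* Let $\tau_j=\|u_j\|\sqrt{A/H}$. Define a second law $\mathsf Q$, again independently over groups. Under $\mathsf Q$, the count $M_j$ is Poisson with mean $\tau_j$, and the summands are $\mathcal N(u_j/\tau_j,A^{-1}I_{d_j})$. If $u_j=0$ then $M_j=0$. Sums over $j$ below omit such groups.

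Under $\mathsf Q$ the blocks $w_j$ are independent and centered, so the linear term of $\Psi$ has mean zero. The compound Poisson variance formula gives

$$\mathbb E_{\mathsf Q}\|w_j\|^2=\|u_j\|^2/\tau_j+\tau_jd_j/A .$$

Every diagonal block of $R[J,A]$ is at most $AI$, by the stopping rule. Hence

$$\tfrac12\mathbb E_{\mathsf Q}\,w^TR[J,A]w\le\sum_j\Big(\frac{A\|u_j\|^2}{2\tau_j}+\frac{\tau_jd_j}2\Big).\tag{12}$$

Apply the chain rule for relative entropy to the counts and the summands, and drop the nonnegative entropy of the Poisson law. This gives

$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le p\log\frac1{1-\pi}+\sum_j\Big(\tau_j\log\frac1\pi+\frac{A\|u_j\|^2}{2\tau_j}\Big).\tag{13}$$

We have $p\log\frac1{1-\pi}=p\log(1+s/p)\le s$ and $d_j/2+\log(1/\pi)\le H$. So the right sides of (12) and (13) add up to at most

$$s+\sum_j\big(A\|u_j\|^2/\tau_j+\tau_jH\big)=s+2\sqrt{AH}\,\|u\|_{1,2}.$$

*Step 4: conclusion.* The Donsker–Varadhan inequality gives

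$$\log\mathcal E_n\ge\log\mathbb E_{\mathsf P}e^{\Psi}\ge\mathbb E_{\mathsf Q}\Psi-\mathrm{KL}(\mathsf Q\|\mathsf P).$$

Combining this with (11) and Step 3,

$$u^TZ-\tfrac12\|u\|_R^2-2\sqrt{AH}\,\|u\|_{1,2}\le s+s\log(ep/s)+\ell_n+\tfrac12\Gamma_n\le sh_n .$$

This holds for every $u$. Replace $u$ by $\theta u$, divide by $\theta$, and optimize over $\theta>0$ to obtain the lemma. $\blacksquare$

### B.4 Proof of Lemma 2

Let $|v|_j=\min\{\|w\|_\infty:U_jw=v\}$. This is a norm with $\|v\|\le|v|_j\le\rho\|v\|$. By (4), $\hat\vartheta$ minimizes the least squares criterion penalized by $\lambda^n\Omega$, where $\Omega(v)=\sum_j|v_j|_j$.

Put $u=\hat\vartheta-\vartheta$, $\mu=\lambda^n/2$ and $G=4\sigma\sqrt{sh_n}$. Since $A_n\ge\kappa$,

$$G=2\mu\sqrt{s/A_n}\le2\mu\sqrt{\bar s/\kappa}.$$

First-order optimality and the triangle inequality give

$$u^TZ+\sum_t\varsigma^t(x^t)^Tu-\|u\|_R^2\ \ge\ 2\mu\{\Omega(\hat\vartheta)-\Omega(\vartheta)\}\ \ge\ 2\mu\{\Omega(u)-2\Omega(u_{\mathcal S^*})\}.$$

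By Lemma 1 and the Cauchy–Schwarz inequality, the first two terms on the left sum to at most $\mu\|u\|_{1,2}+G\|u\|_R$. Also $\Omega(u)\ge\|u\|_{1,2}$ and $\Omega(u_{\mathcal S^*})\le\rho\sqrt{\bar s}\|u\|$. Therefore

$$\|u\|_R^2+\mu\|u\|_{1,2}\le G\|u\|_R+4\mu\rho\sqrt{\bar s}\,\|u\| .\tag{14}$$

We distinguish two cases, as in Bellec et al. (2018).

If $\|u\|_{1,2}\le8\rho\sqrt{\bar s}\|u\|$, then $\|u\|\le\|u\|_R/\sqrt\kappa$. Now (14) gives $\|u\|_R\le6\mu\rho\sqrt{\bar s/\kappa}$, and hence $\|u\|\le6\mu\rho\sqrt{\bar s}/\kappa$.

Otherwise, (14) gives $\frac\mu2\|u\|_{1,2}\le G\|u\|_R-\|u\|_R^2\le G^2/4$. Then

$$\|u\|\le\frac{\|u\|_{1,2}}{8\rho\sqrt{\bar s}}\le\frac{G^2}{16\mu\rho\sqrt{\bar s}}\le\frac{\mu\sqrt{\bar s}}{4\rho\kappa}.$$

In both cases $\|u\|^2\le36\mu^2\rho^2\bar s/\kappa^2$. It remains to substitute $\mu^2=4\sigma^2A_nh_n$. $\blacksquare$

### B.5 Proof of Theorem 1

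By (7), $\vartheta^n$ minimizes the nonnegative quadratic function

$$v\mapsto\|v-\vartheta^{N'-1}\|^2_{P^{N'-1}}+\sum_t\|v-\hat\vartheta^t\|_{W^t}^2,$$

whose Hessian is $2P^n$. Its value at $\vartheta$ is thus at least $\|\vartheta^n-\vartheta\|_{P^n}^2$. With $u^t=\hat\vartheta^t-\vartheta$, Assumption 2 gives

$$\|\vartheta^n-\vartheta\|_{P^n}^2\le\Delta+\gamma\omega\sum_tA_t\|\Pi^tu^t\|^2 .$$

Let $\mathcal A=\sum_tA_t$, and let $\tilde\Pi$ be the projection onto $\tilde{\mathcal S}^n$. By the definition of that set, $P^n\succeq\omega\sum_tA_t\Pi^t\succeq\frac12\omega\mathcal A\,\tilde\Pi$. Hence

$$\tfrac12\mathcal A\,\|\tilde\Pi(\vartheta^n-\vartheta)\|^2\le\Delta/\omega+\gamma\sum_tA_t\|\Pi^tu^t\|^2 .$$

A group $j\notin\tilde{\mathcal S}^n$ is unselected at times of total weight more than $\mathcal A/2$. At those times $u_j^t=-\vartheta_j$. Summing over such groups,

$$\tfrac12\mathcal A\,\|(I-\tilde\Pi)\vartheta\|^2\le\sum_tA_t\|(I-\Pi^t)u^t\|^2 .$$

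Adding the last two inequalities and using $\gamma\ge1$,

$$\|\tilde\vartheta^n-\vartheta\|^2\le\frac2{\mathcal A}\Big(\frac\Delta\omega+\gamma\sum_tA_t\|u^t\|^2\Big).$$

Lemma 2 now gives part 1. Assumption 2 was used only at times $N',\dots,n$.

For part 2, Proposition 1 gives $\nu_t\le\kappa_t\le A_t\le16\chi\nu_t$ and $\Gamma_t\le4\chi s\bar d$. Hence

$$\mathcal A\ge T\bar\nu,\qquad A_t/\kappa_t\le16\chi,\qquad \ell_t\le\ell,\qquad h_t\le5\chi(H+\ell/s).$$

Substituting these into part 1 completes the proof. $\blacksquare$

### B.6 Proof of Corollary 1

By (3), for $N'\le t\le cN'$,

$$c_*N'I\preceq R^t\preceq(c^*+cB)N'I .$$

So Assumption 3 holds with $k=0$, $\nu_t=c_*N'$ and $\chi=(1+c^*+cB)/c_*$.

Let $\asymp$ hide the constants listed in the corollary. Proposition 1 gives $A_t\asymp N'$ and $h_t\asymp\bar d+\log p$. Thus $(\lambda^t)^2\asymp\sigma^2N'(\bar d+\log p)$, and every eigenvalue of (6) has order $N'/\{\rho^2\sigma^2(\bar d+\log p)\}$.

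Assumption 2 therefore holds on this time range without clipping, with $\gamma\asymp1$ and $1/\omega\asymp\rho^2\sigma^2(\bar d+\log p)$. Apply part 2 of Theorem 1, with $\bar s=s^*$ and $\bar\nu\ge c_*n/c$. $\blacksquare$

### B.7 Proof of Theorem 2

Let $\mathbb P^t_\vartheta$ be the law of the first $t$ measurements, for $N'\le t\le n$. If $\vartheta$ and $\vartheta'$ differ in one group only, the chain rule gives

$$\mathrm{KL}(\mathbb P^t_\vartheta\|\mathbb P^t_{\vartheta'})=\frac{\mathbb E_\vartheta\|\vartheta-\vartheta'\|_{R^t}^2}{2\sigma^2}\le\frac{t\|\vartheta-\vartheta'\|^2}{2\sigma^2}.\tag{15}$$

*The first two terms.* By the Varshamov–Gilbert bound, $\{\pm d^{-1/2}\}^d$ contains a set $\mathcal V$ of at least $e^{d/8}$ unit vectors at mutual distance at least one. Form $s$ disjoint batches of $\lfloor p/s\rfloor$ groups. Let

$$K=\lfloor p/s\rfloor\,|\mathcal V|\ge16,\qquad a^2=\frac{\sigma^2\log K}{2n}.$$

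In each batch, independently and uniformly, choose one group and one element of $a\mathcal V$ as its coefficient. Set all other coefficients to zero. The $K$ candidates for a batch are at mutual distance at least $a$.

Decode each batch by the candidate nearest to $\check\vartheta^n$. Condition on the other batches, and compare with the parameter in which this batch is zero. By (15), each divergence is at most $\frac14\log K$. By Fano's inequality, the batch is decoded wrongly with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac12$.

The fraction of wrong batches thus has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3>\delta$. Each wrong batch contributes at least $a^2/4$ to the squared error. Hence $\psi/n\ge sa^2/16$, which gives

$$\psi\ge\frac{\sigma^2s}{32}\Big(\frac d8+\log\lfloor p/s\rfloor\Big).\tag{16}$$

*The last two terms.* Let $I=1+\lfloor\log_{16}(n/N')\rfloor$ and $t_i=16^iN'$ for $0\le i<I$. Let $e$ be a coordinate vector and $\theta^{(i)}=3\sqrt{\psi/t_i}\,e$. Define

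$$E_i=\big\{\|\check\vartheta^{t_r}-\theta^{(i)}\|^2\le\psi/t_r\ \text{ for all }r\le i\big\}.$$

This event depends on the first $t_i$ measurements, and it has probability at least $7/8$ under $\theta^{(i)}$.

For $r<i$ we have $\|\theta^{(r)}-\theta^{(i)}\|\ge\frac94\sqrt{\psi/t_r}$, so the events are disjoint. On $E_i$ we have $\|\check\vartheta^{t_i}\|\ge2\sqrt{\psi/t_i}$, so the guarantee for $\vartheta=0$ fails. Therefore $\mathbb P_0(E_i)\le\delta/I$ for some $i$. By (15) and data processing,

$$\frac{9\psi}{2\sigma^2}\ge\frac78\log\frac I\delta-\log2 .\tag{17}$$

Finally, $\log_2(4n/N')\le6I$. By (16), $\psi/\sigma^2$ is bounded below by an absolute constant, which absorbs the additive constants in (17). Combining (16) and (17) proves the theorem. $\blacksquare$

### B.8 Proof of Theorem 3

With $\vartheta$ as in (9), the observations satisfy $y^t=(x^t)^T\vartheta+\varsigma^t+\epsilon^t$, where $|\varsigma^t|\le sC_ad^{-q}$. By the choice of $d$,

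$$\sum_{t\le N}(\varsigma^t)^2\le Ns^2C_a^2d^{-2q}\le4\sigma^2sd\le4\sigma^2sH .$$

So Lemma 2 holds at every time up to $N$. The proof of Theorem 1 uses the measurement model only through that lemma. Part 2 of Theorem 1 therefore applies, with $\rho=\rho_0$, $\bar s=s$ and $\bar\nu\ge c_1N/2$.

By orthonormality and (9),

$$\sum_j\|f_j^N-f_j\|_{L^2}^2\le2\|\tilde\vartheta^N-\vartheta\|^2+2sC_a^2d^{-2q}\le2\|\tilde\vartheta^N-\vartheta\|^2+\frac{8\sigma^2d}N .$$

Since $d\lesssim(sN)^{1/(2q+1)}$, the result follows. $\blacksquare$
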